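# Preconditioned Hard Thresholding: A Critical Condition Number for Tractable Support Recovery

Claude

*Autonomous unpublished manuscript*

## Abstract

How large must the non-zeros of a sparse signal be before a tractable algorithm can locate them? We study this question for Gaussian designs with an arbitrary unknown covariance whose spectrum lies in $[1/\kappa,1]$. Let the sparsity be $s=d^{\alpha}$, let the sample size $N$ be nearly linear in $s$, and measure coefficients in units of $\omega\sqrt{2\log d/N}$, where $\omega$ is the noise level. We give a polynomial-time thresholding algorithm that recovers the support whenever the smallest coefficient exceeds
$$\max\big\{\sqrt\kappa\,(1+\sqrt\alpha),\ \kappa\sqrt{1-\alpha}\big\}.$$
Both terms are sharp, including their constants. Below the first, every estimator fails. Below the second, no polynomial estimator of degree $d^{c}$ improves on the trivial guess. In the low-degree sense, support recovery therefore has a computational gap exactly when $\kappa>(1+\sqrt\alpha)/(1-\sqrt\alpha)$.

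## 1 Introduction

We consider recovering the support $S$ of an $s$-sparse signal $\bar x\in\mathbb R^d$ from $N$ measurements $y=A\bar x+e$. The rows of $A$ are Gaussian with an unknown covariance satisfying $\kappa^{-1}I\preceq\Sigma\preceq I$, and the noise has level $\omega$. Any guarantee for this task needs a lower bound on the smallest non-zero magnitude $\bar x_{\min}$. Its natural unit is
$$\tau=\omega\sqrt{2\log d/N}.$$

Shen and Li [1] analyzed partial hard thresholding for arbitrary $\kappa$. With their bound on the gradient, their condition asks for $\bar x_{\min}$ of order at least $\kappa^{3/2}\sqrt s\,\tau$, and they asked whether the dependence on $\kappa$ can be improved. Axiotis and Sviridenko [2] removed the explicit factor $\sqrt\kappa$ from the underlying deterministic condition, using another algorithm. Concave penalties and multi-stage relaxations [3–6] avoid the factor $\sqrt s$, and their analyses reach the order $\kappa\tau$ at best. Exhaustive search needs only the order $\sqrt\kappa\,\tau$ [7, 8]. A factor $\sqrt\kappa$ thus still separates tractable methods from the statistical limit.

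Sharp constants are known when the design has more structure. For $\Sigma=I$ the boundary is $(1+\sqrt\alpha)\tau$ [9]; see also [10]. Phase diagrams for sparse Gram matrices appear in [11, 12]. Debiasing [13, 14] covers general covariances when $N$ exceeds roughly $s^2$, and it needs fewer samples if $\Sigma^{-1}$ is known or sparse [15]. These results do not cover an arbitrary unknown $\Sigma$ with $N$ close to $s$.

On the negative side, [16, 8] prove hardness for fixed designs with polynomially small restricted eigenvalue. The works [17, 18] use nearly singular Gaussian designs with a negative spike, and [19] concerns the sparsity of the output. They do not determine how much signal is needed at a fixed condition number such as $\kappa=4$.

**Contribution.** We determine this threshold when $N=s\,d^{o(1)}$, for every fixed $\kappa$ and every polynomial sparsity. The upper bound comes from a new algorithm that does not need to know $\Sigma$ or $s$. It attains the statistical limit up to a critical condition number $\kappa_\alpha$, and it loses a factor $\sqrt{\kappa/\kappa_\alpha}$ beyond that point. We prove that low-degree estimators must lose the same factor. This lower bound is unconditional for that class. It is evidence, not a proof, of hardness for all polynomial-time algorithms.

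**Roadmap.** Section 2 gives the algorithm and the results. Section 3 explains the argument and states the main lemmas, and Section 4 concludes. The appendices contain the full proofs.

**Notation.** We write $\ell=\log d$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $\|v\|_{(k)}$ is the Euclidean norm of the $k$ largest entries of $v$ in magnitude. For an index set $T$, the vector $v_T$ is the restriction of $v$, $\mathbf 1_T$ is the indicator, and $\overline T$ is the complement. We abbreviate $\mathbf 1_{\{j\}}$ to $\mathbf 1_j$. Constants $C,c>0$ depend only on the fixed parameters and may change between lines. "With high probability" (w.h.p.) means with probability $1-o(1)$ as $d\to\infty$, uniformly over the model class.

## 2 Preconditioned Hard Thresholding

Throughout, $\kappa\ge1$ and $0<\alpha\le\nu<1$ are fixed, and
$$s=d^{\alpha+o(1)},\qquad N=d^{\nu+o(1)},\qquad N\ge s\,\ell^{10}.$$
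The case $\nu=\alpha$ is the compressed sensing regime.

**Definition 1.** For $\theta>0$, the class $\mathcal M(\theta)$ consists of the models $y=A\bar x+e$ with the following properties.

- The $N$ rows of $A$ are i.i.d. $\mathcal N(0,\Sigma)$, where $\kappa^{-1}I\preceq\Sigma\preceq I$.
- The noise $e\sim\mathcal N(0,\omega_0^2I)$ is independent of $A$, and $0<\omega_0\le\omega$.
- The signal satisfies $\|\bar x\|_0\le s$ and $\bar x_{\min}\ge\theta\tau$.

The algorithm knows $\kappa$, $\omega$ and $\nu$. It first spends $o(N)$ rows of $A$ on a matrix $M$ that acts as a weak inverse of $\Sigma$ (Lemma 7). Let $F(x)=\frac1{2N}\|y-Ax\|^2$ be the loss on the remaining rows. We keep writing $N$ for their number, which changes variances only by a factor $1+o(1)$. For a small constant $\epsilon>0$, set
$$\lambda=(\sqrt{1-\nu}+\epsilon)\tau,\qquad \gamma=\kappa+\epsilon,\qquad \zeta=(\sqrt\kappa+\epsilon)\tau .$$
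Start from a minimizer $x^0$ of $F(x)+\lambda\|x\|_1$, and iterate
$$
\begin{aligned}
z^t&=x^{t-1}-M\nabla F(x^{t-1}),\\
S^t&=\{j:|z^t_j|>\zeta\},\\
x^t&\in\arg\min_x\ F(x)+\sum_{j\notin S^t}\big(\lambda-|x_j^{t-1}|/\gamma\big)_+|x_j| .
\end{aligned}\tag{1}
$$

The three steps follow the pattern of hard thresholding pursuit [20, 1], with two changes. First, a matrix replaces the step size, as in debiasing [13, 14] and oblique pursuits [21]. Second, the corrective step may use coordinates outside $S^t$, at a price given by the linearized minimax concave penalty [3, 4].

The level $\lambda$ is deliberately low, so polynomially many null coordinates may enter $x^t$. This lets weakly visible true coordinates enter as well. The estimate of the support is $S^t$, which filters out the null ones.

### 2.1 Statistical Results

We first record the benchmark without computational constraints. Put
$$\theta_{\rm stat}=\sqrt\kappa\,(1+\sqrt\alpha).$$

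**Proposition 2.** *If $\theta>\theta_{\rm stat}$, an exhaustive search recovers $S$ w.h.p. over $\mathcal M(\theta)$. If $\theta<\theta_{\rm stat}$, the worst-case success probability of every estimator tends to zero.*

The order of this threshold is known [7, 8]. We need its constant in order to locate the computational gap.

### 2.2 Computational Results

**Theorem 3.** *Suppose that*
$$\theta>\theta_{\rm alg}:=\max\{\theta_{\rm stat},\ \kappa\sqrt{1-\nu}\},$$
*and choose $\epsilon$ so small that $\theta\ge\theta_{\rm stat}+2\epsilon$ and $\theta\tau\ge\gamma\lambda$. Then w.h.p. over $\mathcal M(\theta)$, algorithm (1) has $S^t=S$ for all $t\ge C\log d$.*

The whole procedure consists of polylogarithmically many matrix products, singular value decompositions and convex quadratic programs, together with sorting. The theorem assumes no incoherence, no sparsity of $\Sigma$ or $\Sigma^{-1}$, and no upper bound on the coefficients.

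For the converse we use the low-degree framework for estimation [22], with an enlarged class of estimators.

**Definition 4.** An estimator $f(A,y)\in\mathbb R^d$ has *degree at most $D$* if each $f_j$ is a polynomial of degree at most $D$ in the entries of $A$, whose coefficients are arbitrary measurable functions of $(y,A^\top y)$.

Define
$$\phi=\sup_{0<t\le1}\frac{t(1-\alpha)-(\nu-\alpha)}{t(1+t)} .$$
Taking $t=1$ gives $\phi\ge(1-\nu)/2$. The numerator is at most $t(1-\nu)$, so $\phi\le1-\nu$. When $\nu=\alpha$, letting $t\to0$ gives $\phi=1-\alpha$.

**Theorem 5.** *Suppose that $\kappa>1$, $\nu<2\alpha$ and $\theta<\kappa\sqrt\phi$. There are a constant $c>0$ and a prior on models with $|S|=s$, which gives $\mathcal M(\theta)$ probability $1-o(1)$, such that every estimator of degree at most $d^c$ satisfies*
$$\mathbb E\|f(A,y)-\mathbf 1_S\|^2\ge(1-o(1))\,s .$$

The risk $s$ is that of $f=0$. In contrast, a method that recovers $S$ w.h.p. has risk $o(s)$ once outputs of size larger than $s$ are discarded. The three results combine as follows.

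**Corollary 6.** *Let $\nu=\alpha$ and $\kappa_\alpha=(1+\sqrt\alpha)/(1-\sqrt\alpha)$. Polynomial-time recovery is possible above*
$$\theta_{\rm alg}=\theta_{\rm stat}\cdot\max\{1,\sqrt{\kappa/\kappa_\alpha}\}.$$
*If $\kappa\le\kappa_\alpha$, every estimator fails below this value. If $\kappa>\kappa_\alpha$ and $\theta_{\rm stat}<\theta<\theta_{\rm alg}$, exhaustive search succeeds, while estimators of degree at most $d^c$ have trivial risk under the prior of Theorem 5.*

We make two remarks. First, the critical condition number is small. For $s=d^{1/4}$ it equals $3$. In terms of the isometry constant $(\kappa-1)/(\kappa+1)$, the transition occurs exactly at $\sqrt\alpha$.

Second, for $\alpha<\nu<2\alpha$ the bounds agree within a factor $\sqrt2$, and they agree exactly whenever $\kappa\sqrt{1-\nu}\le\theta_{\rm stat}$. For $\nu>2\alpha$, ordinary debiasing [14] applies and removes the gap.

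## 3 Proof Sketch

We use the following quantities:
$$k_0=N/\ell^{10},\qquad k=\lceil k_0\ell\rceil,\qquad \Delta=\epsilon\tau/4,\qquad \|h\|_*=\|h\|+\|h\|_1/\sqrt k .$$
Here $k_0$ is computed from the full sample size, so $s\le k_0=o(k)$.

With $N\ll d$ samples, $\Sigma^{-1}$ cannot be estimated. The first lemma gives a substitute that can be computed. Each of its rows inverts $\Sigma$ on sparse vectors, and its operator norm is controlled.

**Lemma 7.** *From $O(N/\ell)$ rows of $A$, one can compute in polynomial time a matrix $M$ whose rows $m_j$ satisfy, w.h.p. for all $j$,*
$$\|M\|^2\le \frac{C\ell}{\log\ell},\qquad m_j^\top\Sigma m_j\le\kappa+o(1),\qquad \|\Sigma m_j-\mathbf 1_j\|_{(k)}\le\frac3\ell .$$

On the remaining rows, put $H=A^\top A/N$, $\xi=A^\top e/N$ and $E=MH-I$. Then $\nabla F(x)=H(x-\bar x)-\xi$. Appendix A.1 shows that w.h.p., for all $h,h'$ and all rows $E_j$ of $E$,
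$$|h^\top(H-\Sigma)h'|\le\delta\|h\|_*\|h'\|_*,\qquad\delta=O(\ell^{-4}),\tag{2}$$
$$\|E_j\|_{(k)}\le4/\ell,\qquad m_j^\top Hm_j\le\kappa+o(1),\tag{3}$$
$$\|Eh\|_{(k)}\le K\|h\|_*,\qquad K^2=C\ell/\log\ell .\tag{4}$$
In the next two lemmas we fix such a design, so that only $e$ is random.

Least squares on $S$ need not be a fixed point of (1), because null coordinates enter. We therefore compare the iterates with a different point.

**Lemma 8.** *There are an event $\mathcal E=-\mathcal E$ of probability $1-o(1)$ and a map $e\mapsto u$ on $\mathcal E$ such that $x^\dagger=\bar x+u$ and $g=-\nabla F(x^\dagger)$ have the following properties.*

*(a) $g_S=0$, and $g_j\in(\lambda-|u_j|/\gamma)_+\,\partial|u_j|$ for $j\notin S$.*

*(b) $\|u\|\le C\tau\sqrt{k_0}$. Outside a set $V\supset S$ of size at most $Ck_0$, we have $u_j=0$ and $|g_j|\le\lambda-\Delta$.*

*(c) Both $u$ and $g$ are odd in $e$. For $e,e'\in\mathcal E$, we have $\|u-u'\|+\|g-g'\|_{(k)}\le C\|e-e'\|/\sqrt N$.*

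Define
$$z^\dagger=x^\dagger-M\nabla F(x^\dagger),\qquad v=u_S+g,\qquad L(h)=\{j:|(Eh)_j|\ge2\Delta\}.$$

**Lemma 9.** *Assume the hypotheses of Theorem 3 and fix any constant $C_1$. The following hold w.h.p.*

*(a) $|z^\dagger_j|\ge\zeta+2\Delta$ on $S$, and $|z_j^\dagger|\le\zeta-2\Delta$ off $S$.*

*(b) There is $\eta=o(1)$ such that every $h$ with $\|h\|_*\le C_1\tau\sqrt{k_0}$ satisfies $|L(h)|=o(k)$ and $\|v_{L(h)}\|\le\eta\|h\|_*$.*

*Proof Sketch for Theorem 3.* At the point $x^\dagger+h$, thresholding can err only on $L(h)$. Each error at $j$ perturbs the corrective step by at most $|v_j|$. Although $h$ depends on the noise, the sets $L(h)$ lie inside a small family of sets that does not. The vector $v$ has only typical size on that family, which gives Lemma 9(b). The errors are therefore negligible, and the iteration contracts at rate $\kappa/\gamma+o(1)$. ∎

*Proof Sketch for Theorem 5.* We place a negative spike along $\mathbf 1_S$, as in [17, 18], but of constant strength. It divides the marginal correlations by $\kappa$ and leaves their noise essentially unchanged. Given $A^\top y$, two independent posterior samples of $S$ overlap in a polynomially small fraction $q$. We then bound the information that polynomials extract from the rest of $A$ by a series in $Nq/s$, using the cumulant method of [22]. ∎

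## 4 Conclusion and Future Work

With a nearly linear number of measurements, unknown correlation has no computational cost for exact support recovery up to the condition number $\kappa_\alpha$. Beyond it, our algorithm and the low-degree lower bound meet at a loss of exactly $\sqrt{\kappa/\kappa_\alpha}$.

Three questions remain. The first is the exact constant for $\alpha<\nu<2\alpha$. The second is whether the lower bound follows by reduction from a standard hardness assumption. The third is a practical finite-sample version: our results are asymptotic, and we have not optimized the factor $\ell^{10}$ or run experiments.

## A Proofs for Section 2

We use two elementary facts repeatedly.

- Sorting $h$ into blocks of $k$ entries writes it as a sum of $k$-sparse vectors whose norms add up to at most $\|h\|_*$. Hence $|\langle a,h\rangle|\le\|a\|_{(k)}\|h\|_*$.
- If $\|a\|_{(k)}^2<k\Delta^2$, then at most $\|a\|_{(k)}^2/\Delta^2$ entries of $a$ have magnitude at least $\Delta$.

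### A.1 Proof of Lemma 7

**Construction.** Reserve $\lceil\ell^4\rceil$ batches of $\lceil k\ell^4\rceil$ rows, which is $O(N/\ell)$ rows in total. The procedure runs in phases. A phase treats the set $R$ of unfinished rows of $M$, initially all of them, and starts from $M_R=0$.

At each step, take a fresh batch with sample covariance $\hat\Sigma$, and put $\hat r_j=\hat\Sigma m_j-\mathbf 1_j$. Flag $j\in R$ in either of the following cases.

- If $\|\hat r_j\|_{(k)}>2/\ell$, let $p_j$ be the top-$k$ part of $\hat r_j$, normalized to unit length.
- Otherwise, if $\langle\hat r_j,m_j\rangle>4\kappa/\ell$, let $p_j=m_j/(2\kappa)$.

If at most $|R|/\ell$ rows are flagged, declare the others finished and start a new phase on the flagged rows. If more are flagged, replace $m_j$ by $m_j-p_j/\ell$ for each flagged $j$. Then delete from $M_R$ every singular component whose singular value exceeds $2\kappa$.

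**Accuracy of the tests.** At the start of a step, $\|M_R\|\le2\kappa$, and $M_R$ is independent of the batch. By Bernstein's inequality and a union bound, w.h.p. every test satisfies
$$\|(\hat\Sigma-\Sigma)m_j\|_{(k)}+|m_j^\top(\hat\Sigma-\Sigma)m_j|\le C\sqrt k\sqrt{\ell/(k\ell^4)}\le1/\ell .$$
A flagged row therefore has $\|p_j\|\le1$ and $\langle p_j,\Sigma m_j-\mathbf 1_j\rangle\ge1/\ell$.

A finished row has $\|\Sigma m_j-\mathbf 1_j\|_{(k)}\le3/\ell$. Its variance $\sigma^2=m_j^\top\Sigma m_j$ satisfies
$$\sigma^2\le\|m_j\|+5\kappa/\ell\le\sqrt\kappa\,\sigma+5\kappa/\ell ,$$
so $\sigma^2\le\kappa+10\kappa/\ell$.

**Number of steps.** Let $\Omega_R$ consist of the rows of $\Sigma^{-1}$ indexed by $R$, and set
$$\Psi=\|(M_R-\Omega_R)\Sigma^{1/2}\|_F^2 .$$
At the start of a phase, $\Psi\le\kappa|R|$. Updating one flagged row changes $\Psi$ by
$$-\tfrac2\ell\langle p_j,\Sigma m_j-\mathbf 1_j\rangle+\tfrac1{\ell^2}p_j^\top\Sigma p_j\le-\ell^{-2}.$$

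The deletion replaces $M_R$ by $(I-P)M_R$, where $P$ projects onto the $n$ deleted left singular vectors. It changes $\Psi$ by
$$\|P\Omega_R\Sigma^{1/2}\|_F^2-\|P(M_R-\Omega_R)\Sigma^{1/2}\|_F^2 .$$
This is non-positive, because $\|P\Omega_R\Sigma^{1/2}\|_F\le\sqrt{n\kappa}$ and $\|PM_R\Sigma^{1/2}\|_F\ge2\sqrt{n\kappa}$.

Every step of a phase except the last thus lowers $\Psi$ by at least $|R|/\ell^3$, so a phase has at most $\kappa\ell^3+1$ steps. There are at most $1+\ell/\log\ell$ phases, and the batches suffice. Each phase contributes a block of rows of operator norm at most $2\kappa$. Hence $\|M\|^2\le C\ell/\log\ell$. ∎

**Proof of (2)–(4).** Condition on $M$. On a fixed subspace of dimension at most $2k$, a Gaussian sample covariance has relative error at most $C\sqrt{k\ell/N}=O(\ell^{-4})$ with probability at least $1-d^{-3k}$ [23]. A union bound over coordinate subspaces and the block decomposition give (2).

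The same bound applied to $AM^\top$ gives $\|AM^\top a\|\le2\sqrt N\|M\|$ for every $k$-sparse unit vector $a$. Cauchy–Schwarz and (2) then give (4).

Finally, Bernstein's inequality bounds both $\|(H-\Sigma)m_j\|_\infty$ and $|m_j^\top(H-\Sigma)m_j|$ by $C\sqrt{\ell/N}$. This gives (3). ∎

### A.2 Proof of Lemma 8

Let $\mathcal E$ be the event that $\|\xi\|_\infty\le2\tau$ and that at most $k_0$ indices have $|\xi_j|>\lambda-2\Delta$. This event is symmetric. Each $\xi_j$ is centered Gaussian with variance at most $(1+o(1))\omega^2/N$. The expected number of such indices is therefore at most $d^{\nu-\epsilon^2/4+o(1)}=o(k_0)$, and $\mathbb P(\mathcal E)\to1$. Let $U$ consist of $S$ and these indices, so that $|U|\le2k_0$.

Put $p(t)=\int_0^{|t|}(\lambda-r/\gamma)_+\,dr$. Then $p(t)\ge\lambda|t|-t^2/(2\gamma)$, and $p(t)+t^2/(2\gamma)$ is convex. Let $u$ minimize
$$G(u)=\tfrac12u^\top Hu-\langle\xi,u\rangle+\sum_{j\notin S}p(u_j)\qquad\text{over }\|u\|_1\le k\tau .$$

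**Part (a).** On this ball, (2) gives
$$\tfrac12u^\top Hu\ge\big(\tfrac1{2\kappa}-\delta\big)\|u\|^2-\delta\tau\|u\|_1 .$$
Also $\langle\xi,u\rangle\le2\tau\|u_U\|_1+(\lambda-2\Delta)\|u_{\overline U}\|_1$. Since $G(u)\le G(0)=0$ and $\gamma>\kappa$, we obtain
$$c\|u\|^2+\Delta\|u_{\overline U}\|_1\le3\tau\|u_U\|_1\le3\tau\sqrt{2k_0}\,\|u\| .$$
Hence $\|u\|\le C\tau\sqrt{k_0}$ and $\|u\|_1\le C\tau k_0<k\tau$. The minimizer is interior, and its first-order condition is (a), with $g=\xi-Hu$.

**Part (b).** By (2), $\|Hu\|_{(k)}\le2\|u\|_*\le C\tau\sqrt{k_0}$. Thus
$$V=U\cup\{j:|(Hu)_j|\ge\Delta\}\cup\{j:|u_j|\ge\gamma\Delta\}$$
has size at most $Ck_0$. Outside $V$ we have $|g_j|\le\lambda-\Delta$. A non-zero $u_j$ there would give $|g_j|>\lambda-\Delta$ by (a), so $u_j=0$.

**Part (c).** Take minimizers $u,u'$ for $e,e'\in\mathcal E$. By (b), the difference $h=u-u'$ is $k$-sparse. The convexity of $p(t)+t^2/(2\gamma)$ gives $\langle g-g',h\rangle\ge-\|h\|^2/\gamma$. Therefore
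$$c\|h\|^2\le h^\top Hh-\|h\|^2/\gamma\le\|\xi-\xi'\|_{(k)}\|h\| .$$
By (2), $\|\xi-\xi'\|_{(k)}\le2\|e-e'\|/\sqrt N$. This bounds $\|h\|$, and then $g-g'=\xi-\xi'-Hh$, as claimed. Taking $e=e'$ shows that the minimizer is unique. Since $G$ is invariant under $(u,e)\mapsto(-u,-e)$, both $u$ and $g$ are odd. ∎

### A.3 Proof of Lemma 9

**Part (a).** We have
$$z^\dagger=\bar x+M\xi-Eu .$$
By (3) and Lemma 8, the function $\langle E_j,u\rangle$ is odd and $C/(\ell\sqrt N)$-Lipschitz on $\mathcal E$. Lemma 11 and a union bound give $\|Eu\|_\infty\le C\tau/\ell$ w.h.p.

Each $(M\xi)_j$ is centered Gaussian with variance at most $(\kappa+o(1))\omega^2/N$. So w.h.p.
$$\|M\xi\|_\infty\le(\sqrt\kappa+o(1))\tau,\qquad\|(M\xi)_S\|_\infty\le(\sqrt{\kappa\alpha}+o(1))\tau .$$
Part (a) now follows from $\theta\ge\theta_{\rm stat}+2\epsilon$.

**Part (b).** Fix a set $J$ with $|J|\le k$. For a unit vector $a$ supported on $J$, the function $\langle a,v\rangle$ is odd and $C/\sqrt N$-Lipschitz on $\mathcal E$. Lemma 11 and a $\frac12$-net of size $5^{|J|}$ give
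$$\mathbb P\Big(\mathcal E\cap\Big\{\|v_J\|^2>\frac{C\tau^2}{\ell}(|J|+t)\Big\}\Big)\le e^{-t}.\tag{5}$$

We next construct a small family of sets that contain all the $L(h)$, by a covering argument in the spirit of [24]. By (3),
$$L(h)=\emptyset\quad\text{whenever}\quad\|h\|_*<\ell\Delta/2 .\tag{6}$$
Consider a radius $r=2^i\ell\Delta/2\le2C_1\tau\sqrt{k_0}$ with $i\ge0$. Split each row $E_j$ into its top $k$ entries and the rest. The first part has Euclidean norm at most $4/\ell$, and the second has sup norm at most $4/(\ell\sqrt k)$.

The ball $\{\|h\|_*\le r\}$ lies in the Euclidean ball of radius $r$ and in the $\ell_1$ ball of radius $r\sqrt k$. Apply the two parts of Lemma 12, both with $aR=4r/\ell$, and intersect the covers. This divides the ball into at most $\exp(Cr^2/\tau^2)$ cells, within each of which $\|E(h-h')\|_\infty\le\Delta$.

Choose a point $h^\circ$ in each cell, and put $J=\{j:|(Eh^\circ)_j|\ge\Delta\}$. Then $L(h)\subset J$ throughout the cell. By (4),
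$$|J|\le K^2r^2/\Delta^2=o(\ell k_0)=o(k).$$
These sets do not depend on $e$. Apply (5) with $t=Cr^2/\tau^2+\ell$, which is $O(r^2/\tau^2)$. With probability at least $1-1/d$, on $\mathcal E$ all of them satisfy
$$\|v_J\|^2\le CK^2r^2/\ell\le Cr^2/\log\ell .$$
There are $O(\ell)$ radii, and each $h$ not covered by (6) has one with $\|h\|_*\le r\le2\|h\|_*$. This proves (b) with $\eta=C/\sqrt{\log\ell}$. ∎

### A.4 Pro of Theorem 3

We first bound the effect of changing the weights in the corrective step.

**Lemma 10.** *Assume (2) and $e\in\mathcal E$. Let $x$ minimize $F(x)+\sum_jw_j|x_j|$, where $w\ge0$. Put*
$$h=x-x^\dagger,\qquad b_j=\operatorname{dist}\big(g_j,\ w_j\,\partial|x_j^\dagger|\big),\qquad W=V\cup\{j:w_j<\lambda-\Delta/2\}.$$
*If $|W|\le k$ and $\|b\|\le\Delta\sqrt k/2$, then $\|h\|_*\le3\|h\|$ and $\|h\|\le(\kappa+o(1))\|b\|$.*

*Proof.* Let $\tilde g=-\nabla F(x)$. Then $\tilde g_j\in w_j\partial|x_j|$ and $h^\top Hh=\langle g-\tilde g,h\rangle$. Monotonicity of the subdifferential gives $(g_j-\tilde g_j)h_j\le b_j|h_j|$ for every $j$.

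For $j\notin W$ we have $x_j^\dagger=0$, $|g_j|\le\lambda-\Delta$ and $\tilde g_jh_j=w_j|h_j|$. So the same term is at most $-\Delta|h_j|/2$. Summing,
$$0\le h^\top Hh\le\|b\|\|h\|-\tfrac\Delta2\|h_{\overline W}\|_1 .$$
It follows that $\|h\|_1\le2\sqrt k\|h\|$, and hence $\|h\|_*\le3\|h\|$. Now (2) gives $(1/\kappa-9\delta)\|h\|^2\le\|b\|\|h\|$. ∎

*Proof of Theorem 3.* Write $h^t=x^t-x^\dagger$.

**Initialization.** All weights equal $\lambda$, so $W=V$. We have $b_j\le\lambda$ on $S$ and $b_j\le|u_j|/\gamma$ off $S$. Thus $\|b\|\le C\tau\sqrt{k_0}$, and Lemma 10 gives
$$\|h^0\|_*\le3\|h^0\|\le C_1\tau\sqrt{k_0}$$
for a constant $C_1$. We apply Lemma 9 with this constant.

**Induction.** Assume that $\|h^{t-1}\|_*\le3\|h^{t-1}\|\le C_1\tau\sqrt{k_0}$. Since $z^t=z^\dagger-Eh^{t-1}$, Lemma 9(a) gives
$$S^t\triangle S\subset L(h^{t-1}).\tag{7}$$
For the weights used in step $t$, we bound $b_j$ in four cases.

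- If $j\in S\cap S^t$, then $w_j=g_j=0$, so $b_j=0$.
- If $j\in S^t\setminus S$, then $w_j=0$, so $b_j=|g_j|=|v_j|$.
- If $j\in S\setminus S^t$, then $g_j=0$ and $|\bar x_j|\ge\gamma\lambda$. Hence $b_j\le w_j\le(|u_j|+|h_j^{t-1}|)/\gamma\le|v_j|+|h_j^{t-1}|/\gamma$.
- If $j\notin S\cup S^t$, then $x_j^\dagger=u_j$, and Lemma 8(a) gives $b_j\le|h_j^{t-1}|/\gamma$.

By (7) and Lemma 9(b),
$$\|b\|\le\|h^{t-1}\|/\gamma+\|v_{L(h^{t-1})}\|\le(1/\gamma+3\eta)\|h^{t-1}\|=o(\Delta\sqrt k).$$
Moreover, $W\subset V\cup L(h^{t-1})\cup\{j:|h_j^{t-1}|>\gamma\Delta/2\}$, so $|W|=o(k)$. Lemma 10 applies. It gives $\|h^t\|_*\le3\|h^t\|$ and
$$\|h^t\|\le(\kappa/\gamma+o(1))\|h^{t-1}\| .$$
Since $\kappa/\gamma<1$, the induction continues. After $C\ell$ steps, (6) and (7) give $S^t=S$. ∎

### A.5 Proof of Theorem 5

Choose $r$ with $\theta^2/\kappa^2<r<\phi$, and put $\beta=1-1/\kappa$.

**The prior.** Fix $s$ disjoint groups of $P=\lfloor d/s\rfloor$ coordinates. Form $S$ by choosing one coordinate uniformly and independently from each group, and write $x=\mathbf 1_S$. Independently, draw
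$$b\sim\mathcal N\big(b_0,\,2/(Ns)\big),\qquad b_0=\sqrt{2r\ell/N}.$$
Let $\Gamma=I-\beta xx^\top/s$. Given $(x,b)$, generate i.i.d. samples by
$$y_i\sim\mathcal N(0,\omega^2),\qquad a_i\mid y_i\sim\mathcal N(b\,y_i\,x/\omega,\ \Gamma).$$
Gaussian conditioning shows that this is a linear model with
$$\Sigma=\Gamma+b^2xx^\top,\qquad\bar x=\frac{\kappa\omega b}{1+\kappa b^2s}\,x,\qquad\omega_0^2=\frac{\omega^2}{1+\kappa b^2s}.$$
The eigenvalues of $\Sigma$ are $1$ and $1/\kappa+b^2s$. With probability $1-o(1)$ we have $b=(1+o(1))b_0$, and then $b^2s\to0$ and $\bar x_{\min}=(\kappa\sqrt r+o(1))\tau$. In that case the model lies in $\mathcal M(\theta)$.

**Reduction to a product posterior.** Put $R=\|y\|/\omega$ and $z=A^\top y/\|y\|$. Let $Y=O^\top A$, where the columns of $O$ form an orthonormal basis of $y^\perp$. Given $(x,y)$, the matrix $Y$ has $N-1$ i.i.d. $\mathcal N(0,\Gamma)$ rows and is independent of $z$. Averaging over $b$,
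$$z\mid x,y\ \sim\ \mathcal N\big(b_0Rx,\ I+\sigma^2xx^\top\big),\qquad\sigma^2=\frac{2R^2/N-\beta}{s}.$$

When $R^2\ge N/2$, we have $\sigma^2\ge0$; this is the purpose of randomizing $b$. The same joint law is then obtained by drawing $\mu\sim\mathcal N(b_0R,\sigma^2)$ independently of $(x,Y)$, and then $z\sim\mathcal N(\mu x,I)$.

With probability $1-o(1)$, we have $R^2\ge N/2$ and $\mu=(1+o(1))\sqrt{2r\ell}$. Fix such a pair $(y,\mu)$. On the complementary event we use only that the loss is non-negative.

Given $z$, the restrictions $x^{(1)},\dots,x^{(s)}$ of $x$ to the groups are independent. In group $a$, the selected coordinate has law $\pi^{(a)}_j\propto\Lambda_j:=e^{\mu z_j-\mu^2/2}$. An estimator of degree at most $D$ is now a polynomial of degree at most $D$ in $Y$.

**The posterior overlap.** Let $J$ be the selected coordinate of a group. Then $\mathbb E\|\pi\|^2=\mathbb E\pi_J$.

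The number of other coordinates in the group with $z_j\ge\mu$ is binomial with mean $d^{1-\alpha-r+o(1)}$, and $r<\phi\le1-\alpha$. Each of them has $\Lambda_j\ge d^{r+o(1)}$. By Chernoff's bound, $\sum_{j\ne J}\Lambda_j\ge d^{1-\alpha-o(1)}$ except with probability $e^{-d^c}$. For $0<t\le1$ we use $\min\{1,w\}\le w^t$ and $\mathbb E\Lambda_J^t=e^{t(1+t)\mu^2/2}$ to get
$$\mathbb E\|\pi\|^2\le d^{\,rt(1+t)-t(1-\alpha)+o(1)}+e^{-d^c}.$$
Since $r<\phi$, some $t$ makes the exponent smaller than $\alpha-\nu$. Set $q=\max\{\mathbb E\|\pi\|^2,1/s\}$. Because also $\nu<2\alpha$, there is $c_0>0$ such that
$$Nq/s\le d^{-c_0}.\tag{8}$$

**The cumulant bound.** Condition on $z$. Since $\Gamma\succeq I/\kappa$, we may write $Y=X+Z/\sqrt\kappa$, where $Z$ is standard Gaussian and independent of $(x,X)$. Apply Lemma 13 to each $x_j$. Its generating function is
$$\frac{\mathbb E[x_je^{Q}]}{\mathbb E[e^{Q}]}=\sum_{n\ge0}\frac1{n!}\operatorname{cum}(x_j,\underbrace{Q,\dots,Q}_{n}),\qquad Q=-\frac{\beta}{2s}\sum_{i<N}\langle\Theta_i,x\rangle^2,$$
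where $\Theta_i$ are the rows of $\Theta$.

Let $T_n$ be the squared Frobenius norm of the tensor $\operatorname{cum}(x,x\otimes x,\dots,x\otimes x)$, with $n$ copies of $x\otimes x$. The $n$-th term above has the form $\langle B_{j,n},\Theta^{\otimes2n}\rangle$. Expanding each $Q$ shows that
$$\sum_j\|B_{j,n}\|_F^2\le\frac{N^nT_n}{(n!)^2(2s)^{2n}} .$$
The monomial coefficients $c_I$ of this term satisfy $\sum_II!\,c_I^2\le(2n)!\,\|B_{j,n}\|_F^2$, because symmetrizing a tensor does not increase its norm. Using $(2n)!\le4^n(n!)^2$, we conclude that
$$\mathbb E\big[\|f-x\|^2\,\big|\,z\big]\ge s-\sum_{n\le D/2}\Big(\frac{\kappa^2N}{s^2}\Big)^nT_n.\tag{9}$$

To bound $T_n$, divide its tensor into blocks indexed by tuples of groups $(a_0,a_1,a_1',\dots,a_n,a_n')$. A joint cumulant vanishes when its arguments split into two independent families. A block can therefore be non-zero only if the edges $a_ia_i'$, together with the vertex $a_0$, form a connected graph. Such a tuple involves $m\le n+1$ distinct groups, and there are at most $s^m(n+1)^{2n+1}$ tuples for each $m$.

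The moment–cumulant formula writes a block as a signed sum over partitions $\mathcal P$ of its $n+1$ arguments. The total weight is $\sum_{\mathcal P}(|\mathcal P|-1)!\le(n+1)^{n+1}$. By independence of the groups, each term is a tensor product of factors $\mathbb E[(x^{(a)})^{\otimes i}\mid z]$ with $i\ge1$. Such a factor has norm $\|\pi^{(a)}\|\le1$, and each of the $m$ groups appears in at least one factor. The squared norm of the block is thus at most
$$(n+1)^{2n+2}\prod_a\|\pi^{(a)}\|^2,$$
where the product runs over its distinct groups.

Given $(y,\mu)$, the vectors $\pi^{(a)}$ are independent. Since $sq\ge1$,
$$\mathbb E\,T_n\le(n+1)^{4n+3}\sum_{m=1}^{n+1}(sq)^m\le(n+1)^{4n+4}(sq)^{n+1}.$$
The expectation of the sum in (9) is therefore at most
$$sq\sum_{n\le D/2}(n+1)^4\Big((n+1)^4\,\frac{\kappa^2Nq}{s}\Big)^n .$$
For $D\le d^{c_0/5}$, (8) shows that this is $O(sq)=o(s)$. ∎

### A.6 Proof of Proposition 2

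**Converse.** Take $\Sigma=I/\kappa$, $\omega_0=\omega$ and $\bar x=\theta\tau\mathbf 1_S$, with $S$ uniform among sets of size $s$. The Bayes rule minimizes $\|y-\theta\tau A\mathbf 1_T\|^2$ over such sets $T$. Exchanging $i\in S$ for $j\notin S$ changes this objective by
$$2\theta\tau\langle e,A_i-A_j\rangle+\theta^2\tau^2\|A_i-A_j\|^2,$$
where $A_i$ and $A_j$ are columns of $A$.

Given $e$, the inner products $\langle e,A_j\rangle$ are i.i.d. $\mathcal N(0,\|e\|^2/\kappa)$. Choose $i$ to give the smallest on $S$ and $j$ to give the largest off $S$. W.h.p. all pairs satisfy $\|A_i-A_j\|^2=(2+o(1))N/\kappa$. The change is then
$$\frac{2\theta N\tau^2}{\kappa}\big(\theta-\theta_{\rm stat}+o(1)\big)<0,$$
so the Bayes rule fails.

**Achievability.** Choose $\epsilon$ with $\theta\ge\theta_{\rm stat}+2\epsilon$. Using $A$ alone, search for a matrix $M$ such that $m_j^\top Hm_j\le\kappa+1/\ell$ for all $j$, and such that $E=MH-I$ satisfies
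$$\|Eh\|_{(k)}\le\|h\|/\ell\quad\text{for every $k$-sparse }h.$$
The bounds in Appendix A.1 show that $\Sigma^{-1}$ is feasible w.h.p. For $|T|\le s$, let $x^T$ be least squares on $T$, and put $z^T=x^T-M\nabla F(x^T)$. Output any $T$ with $T=\{j:|z_j^T|>\zeta\}$.

Given $A$, the vector $x^S-\bar x$ is centered Gaussian, supported on $S$, with covariance at most $C\omega^2I/N$. Hence w.h.p. $\|E(x^S-\bar x)\|_\infty=o(\tau)$, and the vectors $x^S-\bar x$, $M\xi$ and $\nabla F(x^S)$ have sup norm at most $C\tau$. As in Lemma 9(a), the vector $z^S=\bar x+M\xi-E(x^S-\bar x)$ separates $S$ from $\overline S$ at level $\zeta$ with margin $2\Delta$. So $S$ is a valid output.

Let $T$ be any valid output, and put $h=x^T-x^S$. Since $z^T=z^S-Eh$,
$$2\Delta\sqrt{|T\triangle S|}\le\|h\|/\ell .$$
For $j\in S\setminus T$ we have $|h_j|=|x_j^S|\le C\tau+|(Eh)_j|$, so $\|h_{S\setminus T}\|\le C\|h\|/\ell$. Also, $(Hh)_T=-(\nabla F(x^S))_T$ is supported on $T\setminus S$, so its norm is at most $C\|h\|/\ell$.

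These two bounds give $h^\top Hh\le C\|h\|^2/\ell$. By (2) this forces $h=0$, and hence $T=S$. ∎

## B Technical Lemmas

**Lemma 11.** *Let $e\sim\mathcal N(0,\omega_0^2I)$, and let $f$ be odd and $B$-Lipschitz on a symmetric Borel set $\mathcal E$. For $r>0$,*
$$\mathbb P(e\in\mathcal E,\ f(e)\ge r)\le\exp\big(-r^2/(2B^2\omega_0^2)\big).$$

*Proof.* The event and its reflection have equal probability and are at distance at least $2r/B$. Two sets at distance $t$ have probabilities whose product is at most $\exp(-t^2/(4\omega_0^2))$ [25]. ∎

**Lemma 12.** *Given $b_1,\dots,b_d\in\mathbb R^d$, measure diameters in the seminorm $\max_j|\langle b_j,\cdot\rangle|$.*

*(a) If $\|b_j\|\le a$ for all $j$, the Euclidean ball of radius $R$ is covered by at most $\exp(C\ell(aR/\Delta)^2)$ sets of diameter at most $\Delta/2$.*

*(b) If $\|b_j\|_\infty\le a$ for all $j$, the $\ell_1$ ball of radius $R$ is covered by at most $\exp(C\ell\lceil\ell(aR/\Delta)^2\rceil)$ such sets.*

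*Proof.* Part (a) is the dual Sudakov inequality [26, Section 3.3], since a standard Gaussian vector has expected seminorm at most $Ca\sqrt\ell$.

Part (b) is Maurey's empirical method; see [24]. A point of the ball is the mean of a random vector taking values in $\{0,\pm R\mathbf 1_1,\dots,\pm R\mathbf 1_d\}$. By Hoeffding's inequality and a union bound, an average of $n=\lceil C\ell(aR/\Delta)^2\rceil$ independent copies is within $\Delta/4$ of that point with positive probability. There are at most $(2d+1)^n$ possible averages. ∎

**Lemma 13** (Schramm and Wein [22]). *Let $Y=X+Z/\sqrt\kappa$, where $Z$ is standard Gaussian and independent of $(\chi,X)$. Assume that $\chi$ is a bounded scalar and that $X$ has a finite moment generating function. Define coefficients $c_I$, indexed by multi-indices, by*
$$\sum_Ic_I\Theta^I=\frac{\mathbb E[\chi e^{\langle\Theta,Y\rangle}]}{\mathbb E[e^{\langle\Theta,Y\rangle}]} .$$
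*Then every polynomial $f$ of degree at most $D$ satisfies*
$$\mathbb E(f(Y)-\chi)^2\ge\mathbb E\chi^2-\sum_{|I|\le D}\kappa^{|I|}I!\,c_I^2 .$$

*Proof.* Put $f_I=\mathbb E\,\partial^If(Y)$. Multiply the defining identity by its denominator and compare Taylor coefficients. This gives $\mathbb E[\chi f(Y)]=\sum_Ic_If_I$. Jensen's inequality over $X$, followed by the Hermite expansion in $Z$, gives
$$\mathbb Ef(Y)^2\ge\sum_I\frac{f_I^2}{\kappa^{|I|}I!}.$$
Expand $\mathbb E(f(Y)-\chi)^2$ and minimize over each $f_I$ with $|I|\le D$. ∎
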